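# How many tones determine a state-space fading-memory system?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system with fading memory (FM) responds to a sum of sinusoids with a steady state that does not depend on its initial condition. For a linear system, the responses to single sinusoids determine the response to every input. For general FM operators, no finite number of simultaneous tones does. This paper shows that a finite number suffices in state-space, and that it is asymptotically one third of the state dimension. The models considered are single-input single-output and real-analytic, with input-to-state FM for equibounded inputs and a Hurwitz Jacobian at rest. Let $N(n)$ be the least $N$ such that two such models with at most $n$ states have the same input-output behavior whenever their steady states agree on all small $N$-tone inputs. We prove that

$$\frac{n+2}{3}\le N(n)\le\Big(1+\sqrt{n/3}\Big)^2,$$

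without assuming controllability, observability, or a bound on the degree of the nonlinearity. For models with an observable linearization, $\lceil n/3\rceil+1$ tones suffice. This number is optimal when $n\not\equiv1\pmod 3$, and within one of optimal otherwise. As an application, pinched hysteresis loops are shown to distinguish the one-state memristive devices of this class, but not the three-state ones.

**Index Terms**—Fading Memory, Nonlinear Frequency Response, Identifiability, Memristive Devices

## I. Introduction

### A. Fading memory and the frequency response of stable systems

Bainier, Chaillet, Sepulchre and Franci [1] recently carried the fading-memory (FM) property of Boyd and Chua [2] over to state-space models

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=g(x(t),u(t)).\tag{1}$$

They propose FM as the nonlinear counterpart of stable convolution. In support of this view, they show that a periodic input produces a unique periodic steady-state output [1, Proposition 3].

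For a stable linear time-invariant (LTI) system, these steady states also determine the system. This is why a Bode plot is a complete model. It is natural to ask how much of this survives under FM. Single sinusoids cannot be expected to suffice, since a nonlinear system mixes frequencies. The question is therefore *how many sinusoids must be applied at the same time*.

For FM operators, the answer is infinitely many: for every $N$, two distinct FM operators can agree on all sums of $N$ sinusoids. The state-space setting of [1] supplies a parameter that the operator setting lacks, namely the state dimension $n$. We show that for analytic models with a Hurwitz Jacobian at rest, about $n/3$ tones are necessary and sufficient.

The factor $3$ counts the amplitude, phase and frequency of a tone. Counting parameters does not prove the result, however. Comparing two models involves $2n$ states, and a direct count only gives $2n/3$ tones. The main task is to remove this factor of two.

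### B. Context of the study

Multi-tone testing is classical in Volterra theory. Harmonic probing recovers the kernel of degree $p$ from the responses to $p$ tones [3]–[5], and multisines are a standard excitation in nonlinear identification [6]. The number of tones is then tied to the degree of the Volterra series. This gives no finite bound for (1), whose series is typically infinite even when $n=1$.

In state-space, Pavlov, van de Wouw and Nijmeijer defined a frequency response for convergent systems [7]. Astolfi used steady states to define nonlinear moment matching [8], and Moreschini and Scandella recently developed a frequency-response framework based on invariance equations [9]. These works construct or interpolate steady states. We ask when the steady states determine the model.

The closest earlier work is that of Sontag, Wang and Megretski [10]. They ask which input classes identify a class of systems, and show that pulses of varying width identify generic bilinear systems whereas steps do not. For analytic systems, generic inputs distinguish all distinguishable states [11], and the order of an input-output (I/O) equation is related to the state dimension [12]. Other results concern finitely many unknown parameters in a known structure [13], [14]. We are not aware of an earlier bound on the number of simultaneous tones in terms of the state dimension alone, when $f$ and $g$ are arbitrary analytic maps and the state is not measured.

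Several of our tools are borrowed. Propositions 1 and 2 use standard properties of Volterra series [5]. Lemma 1 is the differentiation argument behind zero dynamics and singular controls (see, e.g., [15]). The use of I/O equations follows [12]. Differentiating with respect to the amplitude of an extra tone is inspired by Terracini's lemma on secant varieties.

### C. Contributions

Section II fixes the notation. Section III defines the class of models and the number $N(n)$, and shows what information a few spare tones provide. Section IV collects the dimension-counting tools, which give the baseline of $2n/3$ tones.

The main results are in Section V. Under Assumption 1 below, $n/3+O(\sqrt n)$ tones suffice (Theorem 1). If one of the two models has an observable linearization, $\lceil n/3\rceil+1$ tones suffice (Theorem 2). Theorem 3 combines these bounds with a lower bound.

Section VI applies the results to memristive devices, and Section VII lists what remains open. The lower bound is proved in the Appendix, which exhibits two distinct models with $3N-1$ states that agree on all $N$-tone inputs.

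## II. Notations

Analytic means real-analytic, and $D=d/dt$. The Lie derivative along a vector field $F$ is $\mathcal L_F$. The space of bounded continuous complex-valued functions on $\mathbb R$ is $C_b$, with norm $\|\cdot\|_\infty$.

The variables $u_0,u_1,\dots$ stand for the successive derivatives of the input. For the model (1), set

$$Y_0=g(x,u_0),\qquad Y_{j+1}=\mathcal DY_j,\qquad \mathcal D=f(x,u_0)\cdot\partial_x+\sum_{i\ge0}u_{i+1}\partial_{u_i},$$

so that $y^{(j)}=Y_j(x,u,\dot u,\dots)$ for smooth inputs. Give $u_i$ the weight $i$. By induction, $Y_j$ is a polynomial in $u_1,\dots,u_j$ with coefficients analytic in $(x,u_0)$, and each of its monomials has weight at most $j$.

For two models $\Sigma_a,\Sigma_b$ with $n_a$ and $n_b$ states, we write $\Delta Y_j=Y_j^a-Y_j^b$. Their *product* has state $(x_a,x_b)$, the common input $u$, and output $g_a-g_b$.

## III. Multi-tone responses of FM models

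### A. Motivating example: a memristive device without hysteresis

A current-driven memristive device [16] has the form

$$U=M(x)I,\qquad \dot x=f(x,I),\qquad M>0.\tag{2}$$

Such devices are recognized by the pinched loops that $(I,U)$ traces under periodic currents, most often sinusoids [17]. For $\lambda>0$, consider the device with state $(v,\dot v,\zeta)$ given by

$$(D+1)^2v=I,\qquad \dot\zeta=\lambda\big(\dot v^2-v\ddot v-\zeta\big),\qquad U=e^{\zeta}I.\tag{3}$$

Under a sinusoidal current, the steady state of $v$ is a sinusoid, so its Teager–Kaiser energy $\dot v^2-v\ddot v$ is constant [18]. The memristance is then constant and independent of $\lambda$. At every amplitude and frequency, the loop is a straight segment.

Yet the device has memory, and $\lambda$ sets the rate at which it forgets. Single sinusoids cannot reveal this rate in steady state.

### B. Definition

Inputs and outputs are scalar. Fix $\bar u>0$, and let $\mathcal U^+$ be the set of measurable inputs $[0,+\infty)\to[-\bar u,\bar u]$. Following [1], the model (1) has *input-to-state FM* on a set $\mathcal X_0$ if its solutions from $\mathcal X_0$ exist for all $t\geq 0$, and any two of them satisfy

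$$\|\Delta x(t)\|\le\beta(\|\Delta x(0)\|,t)+\gamma\Big(\operatorname*{ess\,sup}_{s\in[0,t]}w(t-s)|\Delta u(s)|\Big).\tag{4}$$

Here $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$, and the memory kernel $w:[0,+\infty)\to[0,1]$ is continuous, nonincreasing and tends to $0$.

**Assumption 1.** The maps $f$ and $g$ are analytic on $\mathbb R^{n_x}\times\mathbb R$, with $n_x\geq1$. Moreover, $f(0,0)=0$, the matrix $A=\partial_xf(0,0)$ is Hurwitz, and the model has input-to-state FM on every compact set.

The FM condition holds in particular for models that are globally incrementally input-to-state stable [1, Theorem 4]. We say that a model has an *observable linearization* if the pair $(\partial_xg(0,0),A)$ is observable.

A small input $u$ defined on all of $\mathbb R$ has a small solution $x_u$ defined on all of $\mathbb R$ (Proposition 1). By (4), every solution driven by $u$ converges to $x_u$. We call $G(u)=g(x_u,u)$ the *steady-state response*.

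Fix an infinite set $\Omega\subset(0,+\infty)$ of test frequencies. An *$N$-tone input* is a function

$$u(t)=\sum_{j=1}^Na_j\cos(\omega_jt+\varphi_j),\qquad a_j\ge0,\quad\omega_j>0.\tag{5}$$

**Definition 1 ($N$-tone equivalence).** Two models are *$N$-tone equivalent* if there is $\rho_0>0$ such that $G_a(u)=G_b(u)$ for every input (5) with frequencies in $\Omega$ and $\sum_ja_j<\rho_0$.

**Definition 2 (Equivalence).** Two models are *equivalent* if, started at $x=0$, they produce the same output for every $u\in\mathcal U^+$.

By (4), the outputs of equivalent models also converge to each other from arbitrary initial conditions.

**Definition 3 (Number of tones).** $N(n)$ is the least $N\geq1$ such that $N$-tone equivalence implies equivalence, for all pairs of models that satisfy Assumption 1 and have at most $n$ states. The number $N_{\rm obs}(n)$ is defined in the same way for models with an observable linearization.

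**Remark 1.** One may take $\Omega=\{\omega_0,2\omega_0,\dots\}$. All test inputs then have the same period, and $N$ bounds the number of harmonics that are active at once.

### C. Elementary results on the steady state

We extend $f$ and $g$ holomorphically to a neighborhood of the origin.

**Proposition 1 (Small-signal steady state).** Under Assumption 1, there are $\rho\in(0,\bar u)$ and $c,\mu>0$ such that each $u\in C_b$ with $\|u\|_\infty<\rho$ has a bounded solution $x_u$ on $\mathbb R$ with the following properties. It is real when $u$ is real, and zero when $u=0$. It is holomorphic in any finite set of parameters on which $u$ depends affinely. For two such inputs,

$$\|x_u(t)-x_v(t)\|+|G(u)(t)-G(v)(t)|\le c\sup_{s\le t}e^{-\mu(t-s)}|u(s)-v(s)|.\tag{6}$$

*Proof.* Write $f=Ax+\tilde f$ and $\|e^{At}\|\le Ke^{-2\mu t}$. Choose $r>0$ such that $\|\partial_x\tilde f\|\le\mu/(2K)$ for $\|x\|,|u|\le r$. For $\rho$ small, the map

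$$x\mapsto\int_{-\infty}^{\,\cdot}e^{A(\cdot-s)}\tilde f(x(s),u(s))\,ds\tag{7}$$

sends the ball $\|x\|_\infty\le r$ into itself and contracts it by a factor $1/4$. Let $x_u$ be its fixed point. The iterates starting from $0$ are holomorphic in the parameters and converge uniformly, so $x_u$ is holomorphic in them too.

In the seminorm $\sup_{s\le t}e^{-\mu(t-s)}\|x(s)\|$, the map (7) is $1/2$-Lipschitz in $x$ and Lipschitz in $u$, uniformly in $t$. This gives (6). ∎

In particular, $x_u$ depends causally on $u$. For two models, we take a common $\rho$ and write $\Delta G=G_a-G_b$.

**Proposition 2 (The choice of $\Omega$ is irrelevant).** If two models satisfying Assumption 1 are $N$-tone equivalent, then $\Delta G(u)=0$ for every input (5) with $\sum_ja_j<\rho$, whatever its frequencies.

*Proof.* Let $u=\sum_j(c_je^{i\omega_jt}+c_j'e^{-i\omega_jt})$. On the domain $\sum_j(|c_j|+|c_j'|)<\rho$, both $x_u$ and $\Delta G(u)$ are the sums of their Taylor series in $(c,c')$.

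Substitute the series of $x_u$ into (1). By induction, the coefficient of $c^\alpha c'^{\alpha'}$ is $X_{\alpha\alpha'}(\omega)e^{i\nu t}$, with $\nu=(\alpha-\alpha')\cdot\omega$. Here $X_{\alpha\alpha'}$ is $(i\nu-A)^{-1}$ applied to a polynomial in the coefficients of lower order. Hence each Taylor coefficient of $\Delta G(u)(t)$ is $e^{i\nu t}$ times a rational function of $\omega$ without real poles.

For $\omega\in\Omega^N$, the series vanishes whenever $c'=\bar c$ is small, so all its coefficients vanish. As $\Omega$ is infinite, these rational functions are zero. ∎

For $L\geq1$, let $\Theta_L\subset\mathbb R^{3L}$ be the open set of parameters $\theta=(a,\varphi,\omega)$ with $a_j>0$, $\sum_ja_j<\rho$ and $0<\omega_1<\dots<\omega_L$. Let $u_\theta$ be the corresponding $L$-tone input.

The next result says that $k$ spare tones give access to all perturbations of $u_\theta$, up to order $k$.

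**Proposition 3 ($k$ spare tones ⇒ agreement to order $k$).** Let two models satisfying Assumption 1 be $(L+k)$-tone equivalent. Let $\theta\in\Theta_L$, with steady states $x_a,x_b$. For every $t$ and $j$, the polynomial

$$(u_1,\dots,u_j)\mapsto\Delta Y_j\big(x_a(t),x_b(t),u_\theta(t),u_1,\dots,u_j\big)$$

vanishes at $(\dot u_\theta(t),\dots,u_\theta^{(j)}(t))$, together with its partial derivatives of order at most $k$.

*Proof.* We first show that, for every real $\eta\in C_b$ and every $s$,

$$\Delta G(u_\theta+\varepsilon\eta)(s)=O(\varepsilon^{k+1}).\tag{8}$$

Suppose that $\eta=\sum_l\eta_l$ is a finite sum of sinusoids. By Proposition 2, the analytic function $\Delta G(u_\theta+\sum_l\varepsilon_l\eta_l)(s)$ vanishes near $0$ whenever at most $k$ of the $\varepsilon_l$ are nonzero. Each monomial of its Taylor series therefore involves at least $k+1$ variables. This gives (8).

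A general $\eta$ is a locally uniform limit of uniformly bounded sums of sinusoids. To see this, extend its restriction to a long interval into a continuous periodic function with zero mean and the same bound, and take Fejér means. By (6), the corresponding holomorphic functions of $\varepsilon$ converge uniformly on a fixed disc. Hence (8) passes to the limit.

Now let $\eta$ vanish on $(-\infty,t]$ and equal $\sum_{i=1}^j e_i(s-t)^i/i!$ on $[t,t+1]$, with $e$ arbitrary. By causality, the states at time $t$ do not depend on $\varepsilon$. To the right of $t$, the left side of (8) is jointly analytic in $(s,\varepsilon)$. Its $j$-th right derivative at $s=t$ is thus $O(\varepsilon^{k+1})$. That derivative is the stated polynomial evaluated at $u_i=u_\theta^{(i)}(t)+\varepsilon e_i$. ∎

## IV. Counting tones against states

Consider an analytic system $\dot\xi=F(\xi,v)$ with scalar input, and an analytic function $\psi(\xi,v)$ defined on an open set. The *words* of $\psi$ are $\psi$ itself and the functions obtained from it by finitely many applications of $\mathcal L_F=F\cdot\partial_\xi$ and $\partial_v$.

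Every time derivative of $\psi$ is a combination of words, with coefficients polynomial in $\dot v,\ddot v,\dots$. So if all words vanish at a point, then $\psi$ vanishes along every analytic trajectory through that point, as long as it remains in the domain of $\psi$.

**Lemma 1 (A constraint is either invariant or a feedback).** There is a countable family of locally defined analytic functions $\kappa(\xi)$, depending only on $F$ and $\psi$, with the following property. If $\psi$ vanishes along an analytic trajectory on an open interval, then either:

1. all words of $\psi$ vanish along this trajectory; or
2. $v=\kappa(\xi)$ on an open subinterval, for some $\kappa$ in the family.

*Proof.* For each word $\phi$, cover the set $\{\phi=0,\ \partial_v\phi\ne0\}$ by countably many open boxes in which $\{\phi=0\}$ is a graph $v=\kappa(\xi)$. This defines the family.

Let $\mathcal V$ be the set of words that vanish along the trajectory. If some $\phi\in\mathcal V$ has $\partial_v\phi\notin\mathcal V$, then case 2 holds. Otherwise, $\mathcal V$ is closed under $\partial_v$. The identity $0=D\phi=\mathcal L_F\phi+\dot v\,\partial_v\phi$ then shows that it is closed under $\mathcal L_F$, and case 1 holds. ∎

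**Lemma 2 (Few multi-tone inputs come from a small generator).** Let $\sigma$ be an analytic vector field and $h$ an analytic function on an open subset of a Euclidean space. Let $Z$ be a subset of zero $3L$-dimensional Hausdorff measure. For almost every $\theta\in\Theta_L$, there is no open interval on which $u_\theta=h(\xi)$ with $\xi$ an integral curve of $\sigma$ lying in $Z$.

*Proof.* The $3L$ partial derivatives of $u_\theta$ with respect to $\theta$ are

$$\cos(\omega_jt+\varphi_j),\qquad-a_j\sin(\omega_jt+\varphi_j),\qquad-a_jt\sin(\omega_jt+\varphi_j).$$

They are linearly independent and are annihilated by $\prod_j(D^2+\omega_j^2)^2$, which has order $4L$. Hence, for each $t$, the map $\theta\mapsto(u_\theta^{(i)}(t))_{0\le i<4L}$ is an immersion.

An interval as in the statement contains a rational time $t$. At that time, this vector of derivatives lies in the image of $Z$ under $(\mathcal L_\sigma^ih)_{0\le i<4L}$. That image has zero $3L$-dimensional Hausdorff measure, so its preimage under an immersion of $\Theta_L$ is Lebesgue null. It remains to take the union over rational $t$. ∎

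For $d\ge1$, the *$d$-th prolongation* of (1) is the system with state $(x,u_0,\dots,u_{d-2})$, input $u_{d-1}$, and equations $\dot x=f(x,u_0)$, $\dot u_i=u_{i+1}$. For $d=1$, it is the system itself.

**Corollary 1.** Consider an analytic system with at most $n$ states, and an analytic function $\psi(x,u_0,\dots,u_{d-1})$ on an open set. Let $3L\ge n+d$. Then the following holds for almost every $\theta\in\Theta_L$: if $\psi$ vanishes along a piece of trajectory driven by $u_\theta$, so do all its words for the $d$-th prolongation.

*Proof.* In case 2 of Lemma 1, $u_\theta$ is locally the output of one of countably many autonomous systems of dimension at most $n+d-1<3L$. Apply Lemma 2 to each of them, with $Z$ its whole domain. ∎

FM turns agreement at one pair of states into equivalence.

**Lemma 3 (Agreement at one pair of states ⇒ equivalence).** Let two models satisfy Assumption 1. Suppose that there are $d\ge1$, states $x_a,x_b$ and numbers $u_0,\dots,u_{d-1}$, with $|u_0|<\bar u$, such that

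$$\Delta Y_j(x_a,x_b,u_0,\dots,u_{d-1},u_d,u_{d+1},\dots)=0$$

for all $j$ and all $u_d,u_{d+1},\dots$. Then the models are equivalent.

*Proof.* Start the models at $x_a,x_b$. Apply on $[0,T]$ a polynomial input bounded by $\bar u$ whose first $d$ derivatives at $0$ are $u_0,\dots,u_{d-1}$. The two outputs are analytic and have the same Taylor series, so they agree on $[0,T]$.

Polynomials divisible by $t^d$ are uniformly dense among the continuous functions on $[0,T]$ that vanish at $0$. Hence the outputs agree for every continuous input with $u(0)=u_0$ and $|u|<\bar u$.

Choose such an input that first goes to $0$, stays there for a time $\tau$, and then follows a given continuous input starting at $0$. By (4), both states at the end of the pause tend to $0$ as $\tau\to+\infty$. The outputs from rest therefore agree for all continuous inputs with $u(0)=0$ and $|u|<\bar u$.

Finally, let $u\in\mathcal U^+$ and $t>0$. Approximate $u$ by such inputs, both almost everywhere and at the point $t$. The states at time $t$ converge, and so do the outputs. ∎

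**Proposition 4 (Direct count).** Let two models satisfying Assumption 1 be $N$-tone equivalent, with $3N>n_a+n_b$. Then they are equivalent.

*Proof.* Apply Corollary 1 to the product, with $d=1$ and $\psi=g_a-g_b$. All words of $\psi$ vanish along some steady state, so Lemma 3 applies. ∎

## V. Determining FM models from about $n/3$ tones

### A. The general case

To improve on Proposition 4, we split the tones into two groups. The first group is large enough to apply Corollary 1 to each model separately, though not to their product. The second group transfers an I/O equation from one model to the other. It can be small because $Y_j$ has low degree in the high derivatives of the input.

**Theorem 1 ($n/3+O(\sqrt n)$ tones ⇒ equivalence).** Let $\Sigma_a,\Sigma_b$ satisfy Assumption 1 and have at most $n$ states. Let $d\ge1$ be an integer. If the models are $N$-tone equivalent for

$$N=\Big\lceil\frac{n+d}{3}\Big\rceil+\Big\lfloor\frac nd\Big\rfloor,\tag{9}$$

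then they are equivalent.

*Proof.* Set $L=\lceil(n+d)/3\rceil$ and $k=\lfloor n/d\rfloor$. Write $\mathbf u=(\mathbf u_-,\mathbf u_+)$, where

$$\mathbf u_-=(u_0,\dots,u_{d-1}),\qquad\mathbf u_+=(u_d,\dots,u_{n+d}).$$

For $\theta\in\Theta_L$, let $x_a(t),x_b(t)$ be the steady states, and let $\mathbf u_-(t)$ be the corresponding derivatives of $u_\theta$.

*Step 1: the high derivatives of the input are free.* For $j\le n$, each monomial of $\Delta Y_j$ has weight at most $n$, while each entry of $\mathbf u_+$ has weight at least $d$. So $\Delta Y_j$ has degree at most $k$ in $\mathbf u_+$. Proposition 3 then gives

$$Y_j^a(x_a(t),\mathbf u_-(t),\mathbf u_+)=Y_j^b(x_b(t),\mathbf u_-(t),\mathbf u_+),\qquad j\le n,\tag{10}$$

for all $\theta\in\Theta_L$, all $t$, and **all** $\mathbf u_+$.

*Step 2: restriction of $\Sigma_b$ to its accessible part.* We use Nagano's theorem [19]. Given a Lie algebra of analytic vector fields, it provides through each point an analytic submanifold whose tangent space, at each of its points, consists of the values of these fields.

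Apply it at $(x,u_0)=(0,0)$ to the Lie algebra generated by $f_b\cdot\partial_x$ and $\partial_{u_0}$. The submanifold is tangent to $\partial_{u_0}$, so near the origin it is a product $\mathcal M\times(-\delta,\delta)$. We may take $\mathcal M$ connected, covered by one chart, and closed in a neighborhood $V$ of $0$.

A trajectory that starts in $\mathcal M$ stays there as long as it remains in $V$ and $|u|<\delta$. By (6), the steady state of a small input is a limit of trajectories that start at rest and stay in a fixed compact subset of $V$. It therefore lies in $\mathcal M$. From now on, we restrict $\Sigma_b$ to $\mathcal M$ and take the amplitudes in $\theta$ small enough for this to apply.

*Step 3: I/O equations of $\Sigma_b$.* Let $r$ be the largest integer such that $d_xY_0^b,\dots,d_xY_{r-1}^b$ are independent at some $(x,\mathbf u)$, where $d_x$ is the differential on $\mathcal M$. Then $0\le r\le n$. Let $\mathcal R$ be the open set where they are independent.

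On $\mathcal R$, the form $d_xY_r^b$ is a combination of the preceding ones. By the rank theorem, $\mathcal R$ is covered by countably many open sets, on each of which

$$Y_r^b=\Phi(Y_0^b,\dots,Y_{r-1}^b,\mathbf u)\tag{11}$$

for some analytic function $\Phi$ with open domain.

We claim that for almost every $\theta$, there are $t$ and $\mathbf u_+^*$ such that

$$(x_b(t),\mathbf u_-(t),\mathbf u_+^*)\in\mathcal R.\tag{12}$$

This is clear if $r=0$. Otherwise, choose an $r\times r$ minor of $(d_xY_j^b)_{j<r}$ that is not identically zero. It is a polynomial in $\mathbf u_+$. Let $\chi(x,\mathbf u_-)$ be a coefficient of it that is not identically zero. If the claim fails for $\theta$, then $\chi$ vanishes along the trajectory. For almost every such $\theta$, all words of $\chi$ vanish there too, by Corollary 1.

At a point of this trajectory, the words then generate a proper ideal of analytic germs. The vector fields that preserve this ideal form a Lie algebra and a module over the analytic germs. They include $\partial_{u_{d-1}}$ and the prolonged field

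$$F=f_b\cdot\partial_x+\sum_{i=0}^{d-2}u_{i+1}\partial_{u_i}.$$

Since $[\partial_{u_i},F]=\partial_{u_{i-1}}$ for $1\le i\le d-1$, they include every $\partial_{u_i}$, and hence $f_b\cdot\partial_x$. By the choice of $\mathcal M$, they include all vector fields. Thus every partial derivative of $\chi$ vanishes at that point, and $\chi\equiv0$. This contradiction proves the claim.

*Step 4: $\Sigma_a$ obeys the same equation.* For each $\Phi$ in (11), define

$$\psi_\Phi(x_a,\mathbf u_-,\mathbf u_+)=Y_r^a-\Phi(Y_0^a,\dots,Y_{r-1}^a,\mathbf u)$$

on the open set where this makes sense. The functions $\psi_\Phi(\cdot,\cdot,\mathbf u_+)$ with $\mathbf u_+$ rational form a countable family. Fix $\theta$ for which (12) holds, and for which Corollary 1, applied to $\Sigma_a$, holds for every member of this family.

Take $\Phi$ such that (11) holds near the point (12). By (10), $\psi_\Phi$ is defined on a product $O\times B$, where $O$ is a neighborhood of $(x_a(t),\mathbf u_-(t))$ and $B$ is a ball around $\mathbf u_+^*$. After shrinking $B$, (10) and (11) give

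$$\psi_\Phi(x_a(s),\mathbf u_-(s),\mathbf u_+)=0\qquad\text{for $s$ near $t$ and }\mathbf u_+\in B.$$

So for rational $\mathbf u_+\in B$, all words of $\psi_\Phi(\cdot,\cdot,\mathbf u_+)$ vanish at $(x_a(t),\mathbf u_-(t))$.

Restart both models at time $t$ from $x_a(t),x_b(t)$. Use any polynomial input $\tilde u$ whose derivatives satisfy $\tilde{\mathbf u}_-(t)=\mathbf u_-(t)$ and $\tilde{\mathbf u}_+(t)\in B$. As long as $(\tilde x_a,\tilde{\mathbf u}_-)$ stays in $O$,

$$\psi_\Phi(\tilde x_a(s),\tilde{\mathbf u}_-(s),\mathbf u_+)=0$$

for all rational $\mathbf u_+\in B$, and by continuity for all $\mathbf u_+\in B$. In particular, we may take $\mathbf u_+=\tilde{\mathbf u}_+(s)$ for $s$ near $t$. Both outputs therefore solve

$$y^{(r)}=\Phi(y,\dots,y^{(r-1)},\tilde{\mathbf u})$$

near $t$. They have the same initial data by (10), so they coincide near $t$.

Hence every $\Delta Y_j$ vanishes at $(x_a(t),x_b(t),\mathbf u_-(t))$, for $\mathbf u_+\in B$ and arbitrary higher derivatives. Since $\Delta Y_j$ is polynomial in $\mathbf u_+$, the restriction to $B$ can be dropped. Lemma 3 concludes the proof. ∎

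### B. Models with an observable linearization

When one model has an observable linearization, a single spare tone is enough. The dimension of that model plays no role.

**Theorem 2 (Observable linearization: $\lceil n/3\rceil+1$ tones ⇒ equivalence).** Let $\Sigma_a,\Sigma_b$ satisfy Assumption 1. Suppose that $\Sigma_a$ has at most $n$ states and that $\Sigma_b$ has an observable linearization. If they are $(\lceil n/3\rceil+1)$-tone equivalent, then they are equivalent.

*Proof.* Set $L=\lceil n/3\rceil$, and suppose that the models are not equivalent. Along the steady state of $u_\theta$, put

$$\Lambda(t)=\partial_xf_b,\qquad C_j(t)=\partial_xY_j^b,\qquad\text{so that}\quad C_{j+1}=\dot C_j+C_j\Lambda.$$

At rest, the rows $C_0,\dots,C_{n_b-1}$ form the observability matrix of $\Sigma_b$. They are thus independent at all times when the frequencies are below $1$ and the amplitudes are small. We restrict $\theta$ to such an open subset of $\Theta_L$.

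*Step 1: $x_b$ and $u_\theta$ are locally functions of $x_a$.* By Proposition 3 with $k=1$, the functions $\partial_{u_i}\Delta Y_j$ vanish along the steady state for all $i\ge1$. This also holds for $i=0$, because

$$\partial_{u_0}\Delta Y_j=\partial_{u_1}\Delta Y_{j+1}-\mathcal D\,\partial_{u_1}\Delta Y_j.$$

Apply Lemma 1 to the product, with $\psi=g_a-g_b$. Case 1 is excluded by Lemma 3. So $u_\theta=\kappa(x_a,x_b)$ on an open interval, with $\kappa$ in a countable family. On that interval $u_\theta^{(i)}=\mathcal L_\sigma^i\kappa$, where $\sigma$ is the closed-loop vector field.

Substitute $u_i=\mathcal L_\sigma^i\kappa$ into $(\Delta Y_j)_{j<n_b}$. This gives an analytic map $E_\kappa(x_a,x_b)$ with values in $\mathbb R^{n_b}$, which vanishes along the trajectory. Since all $\partial_{u_i}\Delta Y_j$ vanish there, the matrix $\partial_{x_b}E_\kappa$ has rows $-C_j$ and is invertible.

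By the implicit function theorem, the zeros of $E_\kappa$ at which this matrix is invertible are covered by countably many open boxes in which $\{E_\kappa=0\}$ is a graph $x_b=S(x_a)$. Set $h(x)=\kappa(x,S(x))$. We obtain a countable family of analytic pairs $(S,h)$, each defined on a ball of $\mathbb R^{n_a}$. The family does not depend on $\theta$, and for every $\theta$ one of its members satisfies

$$x_b=S(x_a),\qquad u_\theta=h(x_a)\tag{13}$$

on an open interval.

*Step 2: the first term in which the models differ.* For each pair $(S,h)$, expand in the deviation $\eta=u-h(x)$:

$$\begin{aligned}P(x,\eta)&=f_b(S(x),h(x)+\eta)-S'(x)f_a(x,h(x)+\eta)=\sum_{i\ge0}P_i(x)\eta^i,\\Q(x,\eta)&=g_b(S(x),h(x)+\eta)-g_a(x,h(x)+\eta)=\sum_{i\ge0}Q_i(x)\eta^i.\end{aligned}$$

If $(P_i,Q_i)$ is not identically zero, its zero set is Lebesgue null in $\mathbb R^{n_a}$. Since $n_a\le3L$, Lemma 2 applies to this set, with the vector field $f_a(x,h(x))$ and the function $h$. Fix $\theta$ outside the resulting countable union of null sets, and fix a pair satisfying (13). Then any $(P_i,Q_i)$ that vanishes along a piece of this trajectory vanishes identically. This is the case for $i=0$.

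If all $(P_i,Q_i)$ were zero, the graph of $S$ would be locally invariant under every input, with equal outputs on it. Lemma 3 would then give equivalence. So there is a least $\ell\ge1$ such that $(P_\ell,Q_\ell)\not\equiv0$. This pair does not vanish identically along any piece of the trajectory.

*Step 3: the spare tone detects this term.* Apply the input $u_\theta+\varepsilon\cos\nu t$. For small $\varepsilon$, the two steady-state outputs agree. On a compact subinterval of the interval in (13), define

$$\zeta=x_b-S(x_a),\qquad\eta=u-h(x_a)$$

from the perturbed steady states. Both are analytic in $\varepsilon$ and vanish at $\varepsilon=0$. They satisfy

$$\begin{aligned}\dot\zeta&=f_b(S(x_a)+\zeta,u)-f_b(S(x_a),u)+P(x_a,\eta),\\0&=g_b(S(x_a)+\zeta,u)-g_b(S(x_a),u)+Q(x_a,\eta).\end{aligned}$$

Let $\zeta_i,\eta_i$ denote the coefficients of $\varepsilon^i$. Suppose that $i<\ell$ and that all lower coefficients of $\zeta$ vanish. Then $\dot\zeta_i=\Lambda\zeta_i$ and $C_0\zeta_i=0$. Differentiating gives $C_j\zeta_i=0$ for all $j$, so $\zeta_i=0$. At order $\ell$, we are left with

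$$\dot\zeta_\ell=\Lambda\zeta_\ell+P_\ell\,p_\nu,\qquad0=C_0\zeta_\ell+Q_\ell\,p_\nu,\qquad p_\nu=\eta_1^{\ell}.\tag{14}$$

The coefficients $\Lambda,C_0,P_\ell,Q_\ell$ are evaluated on the unperturbed trajectory and do not depend on $\nu$.

These equations confine $p_\nu$ to a finite-dimensional space. If $Q_\ell\not\equiv0$ along the trajectory, the second equation can be solved for $p_\nu$ on a subinterval. Otherwise $P_\ell\not\equiv0$, and there is a least $j$ with $C_jP_\ell\not\equiv0$. Differentiating the second equation $j+1$ times gives

$$C_{j+1}\zeta_\ell+C_jP_\ell\,p_\nu=0.$$

In both cases, $p_\nu=K(t)\zeta_\ell$ on a compact subinterval $J$, with $K$ and $J$ independent of $\nu$. Then $\dot\zeta_\ell=(\Lambda+P_\ell K)\zeta_\ell$ on $J$. So all the functions $p_\nu|_J$ lie in one vector space of dimension at most $n_b$.

On the other hand, let $\xi$ be the derivative of $x_a$ with respect to $\varepsilon$ at $0$. Differentiating the fixed-point equation of (7) for $\Sigma_a$ gives

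$$\|\xi\|_\infty\le\frac43\sup_t\Big\|\int_{-\infty}^te^{A(t-s)}\,\partial_uf_a(x_a(s),u_\theta(s))\cos\nu s\,ds\Big\|=O(1/\nu),$$

where the last estimate follows from integration by parts. Since $\eta_1=\cos\nu t-h'(x_a)\xi$, we get

$$p_\nu=\cos^\ell\nu t+O(1/\nu)\qquad\text{uniformly on }J.$$

As $\nu\to+\infty$, these functions are bounded and have no uniformly convergent subsequence. This is impossible in a finite-dimensional space. ∎

**Corollary 2 (Test of linearity).** Let a model with at most $n$ states satisfy Assumption 1. If it is $(\lceil n/3\rceil+1)$-tone equivalent to a finite-dimensional LTI model with Hurwitz state matrix, then it is equivalent to that LTI model.

*Proof.* Apply Theorem 2, with $\Sigma_b$ an observable Hurwitz realization of the LTI model. ∎

### C. The number of tones

**Theorem 3 (Three states per tone).** For models satisfying Assumption 1, for every infinite set $\Omega$ of test frequencies and every $n\ge1$,

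$$\Big\lceil\frac{n+2}3\Big\rceil\le N(n)\le\Big(1+\sqrt{n/3}\Big)^2,\qquad\Big\lceil\frac{n+2}3\Big\rceil\le N_{\rm obs}(n)\le\Big\lceil\frac n3\Big\rceil+1.$$

In particular, $N(n)/n\to1/3$, and $N_{\rm obs}(n)=\lceil n/3\rceil+1$ whenever $n\not\equiv1\pmod3$. Moreover, $N(1)=1$ and $N(2)=2$.

*Proof.* By Counterexample 1 in the Appendix, $N$ tones do not suffice when $3N-1\le n$, even with observable linearizations. This gives both lower bounds.

For $d=\lceil\sqrt{3n}\rceil$, the number (9) is at most

$$\frac{n+d+2}3+\frac nd\le\frac n3+2\sqrt{\frac n3}+1.$$

The upper bound on $N_{\rm obs}(n)$ is Theorem 2. The values of $N(1)$ and $N(2)$ follow from the lower bound and Proposition 4. ∎

## VI. Determining a current-driven memristive device

We return to the device (2). Its linearization at rest is a plain resistor, which is never observable. Theorem 2 can still be used, because the memristance can be read from the voltage.

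**Proposition 5 (Multi-tone test of a memristive device).** Consider two devices (2) with at most $n$ states that satisfy Assumption 1. Suppose that they are $N$-tone equivalent from $I$ to $U$. Then they are equivalent in each of the following cases:

1. $n=N=1$;
2. $N\ge\lceil n/3\rceil+1$, and $(\partial_xM(0),A)$ is observable for one of the devices;
3. $N\ge(1+\sqrt{n/3})^2$.

Conversely, for every $N\ge1$, there are two such devices with $3N$ states that are $N$-tone equivalent but not equivalent.

*Proof.* A nonzero $N$-tone current has isolated zeros, so equal steady-state voltages imply equal steady-state memristances. The case $I=0$ follows by continuity. The models with output $y=M(x)$ are therefore $N$-tone equivalent. Proposition 4, Theorem 2 and Theorem 3 give their equivalence in the three respective cases. Equal memristances give equal voltages.

For the converse, take the two models of Counterexample 1. Make their input a state through $\dot u=-u+I$, and set $M=e^y$. The steady state of $u$ has the same frequencies as $I$. The proof of Counterexample 1 then applies unchanged, with $I=(D+1)^{m+1}v$. ∎

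Thus, among one-state devices satisfying Assumption 1, the time-parametrized loops under small sinusoidal currents are a complete description. The device (3) shows that this fails with three states.

## VII. Conclusion & perspectives

For analytic single-input FM models with a Hurwitz Jacobian at rest, the frequency response determines the I/O behavior once enough tones are applied together. The required number is asymptotically one third of the state dimension, whatever the degree of the nonlinearity. This extends the analogy drawn in [1] between state-space FM and stable convolution.

Two gaps remain. For $n\equiv1\pmod3$ and $n\ge4$, we determine $N_{\rm obs}(n)$ only to within one. Without observability, we do not know whether $N(n)-n/3$ is bounded.

The results concern uniqueness from exact responses to a whole family of inputs. They give no error bound for finitely many noisy measurements, and it would be useful to know whether the memory kernel controls such a bound. Models with several inputs, and FM models whose Jacobian at rest is not Hurwitz, are also left open.

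## Appendix

### A. A setting where $N$ tones do not suffice

Sums of $N$ sinusoids satisfy a Wronskian equation of order $3N$. Using this Wronskian as the readout of a linear filter would take $3N$ states. One state is saved by splitting it between two models.

**Counterexample 1 ($3N-1$ states: $N$-tone equivalence ⇏ equivalence).** For every $N\ge1$, there are two polynomial models with $3N-1$ states that satisfy Assumption 1, have observable linearizations, and are $N$-tone equivalent but not equivalent.

*Proof.* Let $m=3N-2$. Write $v_i=D^iv$, and define

$$\mathcal W=\det\,(v_{i+2j})_{0\le i,j\le N}.$$

This is the Wronskian of $v,\ddot v,\dots,v^{(2N)}$. The variables $v_{m+1}$ and $v_{m+2}$ occur only in its last column. The cofactor $\mathcal W_0$ of $v_{m+2}$ is the same determinant for $N-1$, and depends only on $v_0,\dots,v_{m-1}$. By induction on $N$, $\mathcal W$ is a nonzero homogeneous polynomial of degree $N+1$.

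We first find polynomials $R_0,R_1,R_2$ in $v_0,\dots,v_m$ such that

$$\mathcal W=D^2R_2+DR_1+R_0.\tag{15}$$

Take $R_2=\mathcal W_0v_m$. Then

$$D^2R_2=\mathcal W_0v_{m+2}+2(D\mathcal W_0)v_{m+1}+(D^2\mathcal W_0)v_m.$$

Here $D\mathcal W_0$ depends only on $v_0,\dots,v_m$, and $D^2\mathcal W_0$ is affine in $v_{m+1}$. Hence

$$\mathcal W-D^2R_2=T_1v_{m+1}+T_0$$

with $T_0,T_1$ polynomials in $v_0,\dots,v_m$. Let $R_1$ be the antiderivative of $T_1$ in $v_m$ that vanishes at $v_m=0$. Then $R_0=\mathcal W-D^2R_2-DR_1$ depends only on $v_0,\dots,v_m$. This proves (15), with each $R_i$ zero or homogeneous of degree $N+1\ge2$.

Both models contain the filter $(D+1)^mv=u$, with state $(v_0,\dots,v_{m-1})$. The variable $v_m$ is a linear function of this state and of $u$. Each model has one more state:

$$\begin{aligned}\Sigma_a:&\quad\dot\zeta_a=-2\zeta_a+4R_2-2R_1+R_0,&\qquad y_a&=v+\zeta_a+R_2,\\\Sigma_b:&\quad\dot\zeta_b=-3\zeta_b+9R_2-3R_1+R_0,&\qquad y_b&=v+\zeta_b.\end{aligned}$$

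The $R_i$ do not contribute to the linearizations. Each linearization consists of two observable Hurwitz blocks with disjoint spectra, so it is observable and Hurwitz.

For bounded inputs and a compact set of initial conditions, the filter state stays in a compact set, on which the $R_i$ are Lipschitz. Each model is thus a cascade of two stable linear systems through a Lipschitz map. It satisfies (4) with a linear gain and an exponential kernel, so Assumption 1 holds.

For smooth inputs, a direct computation using (15) gives

$$(D+2)(D+3)(y_a-y_b)=\mathcal W.\tag{16}$$

In the steady state of an $N$-tone input, $\prod_j(D^2+\omega_j^2)v=0$. The columns of $\mathcal W$ are then dependent, so $\mathcal W=0$. Since $y_a-y_b$ is bounded on $\mathbb R$, (16) forces $y_a=y_b$. The models are therefore $N$-tone equivalent.

Finally, choose a smooth function $v$ with compact support in $(0,+\infty)$ and with $\mathcal W\ne0$ at some time. After scaling $v$, the input $u=(D+1)^mv$ belongs to $\mathcal U^+$ and produces $v$ from rest. By (16), the two outputs differ. ∎
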